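# Unbiased estimation of the surprise probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ consecutive tokens from a stationary process on a large alphabet, and the probability that a token differs from all $n-1$ of its predecessors. For i.i.d. data, the Good–Turing estimator of this surprise probability is exactly unbiased and needs no tuning. Leave-a-window-out estimators handle temporal dependence, but give up both properties. We ask whether this loss is necessary. For Markov chains it is not. We construct one estimator, with no tuning parameter, that is unbiased for every stationary chain and attains the minimax rate $T/n$ at every mixing time $T$. It averages a return-time statistic over all rearrangements of the sample with the same first token and transition counts. For hidden Markov models, unbiasedness has a price: the best worst-case variance is of order $(T/n)\log(n/T)$, although biased estimators attain $T/n$. The unaveraged statistic achieves this rate and is unbiased for every stationary process.

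## 1 Introduction

Let $X^n=(X_1,\dots,X_n)$ be a stretch of a stationary process whose alphabet is finite but possibly much larger than $n$. We study the *surprise probabilities*
$$S_j:=\mathbb P\big(X_{j+1}\notin\{X_1,\dots,X_j\}\big),$$
the leading example of the next-token functionals of Nakul, Muthukumar and Pananjady (2026), henceforth NMP. Two examples motivate our question.

**Example 1: An i.i.d. source.** The Good–Turing estimator (Good, 1953) is the fraction of tokens whose symbol occurs exactly once. Its mean is exactly $S_{n-1}$ and its variance is $O(1/n)$.

**Example 2: A cycle.** Let the process run periodically through $n-1$ distinct symbols from a uniform start. Then $S_{n-1}=0$, while Good–Turing returns $1-2/n$.

Good–Turing also fails on rapidly mixing chains (Chandra et al., 2021), and the established remedy is to leave out a window. Pananjady et al. (2024) introduced this device for the stationary missing mass, and Nakul et al. (2025) extended it to other mixing processes. Skorski (2026) obtained the optimal missing-mass rate $T/n$ for chains with mixing time $T$. For the surprise probability, NMP attain the rate $T/n$ with a one-sided window and prove that it is minimax. In all of these guarantees the window is set using a bound on the mixing time, and the bias is controlled but not removed.

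We ask whether dependent data admit an *exactly unbiased* estimator of comparable accuracy. The indicator that $X_n$ is new is unbiased but has constant variance, so the question is how much averaging is compatible with unbiasedness. We have not found it raised before.

### 1.1 Contributions and organization

- **Estimator.** We give a linear-time statistic that is unbiased for every stationary process. On hidden Markov models its variance is $O((T/n)\log(n/T))$ (Theorem 1).
- **Optimal rate for Markov chains.** Averaging this statistic over shuffles that preserve transition counts removes the logarithm (Theorem 2). This matches the guarantee of NMP with no window, no knowledge of $T$, and no bias for $S_{n-1}$.
- **Matching lower bound.** Every estimator that is unbiased for hidden Markov models pays the logarithm. Two hidden states already force a variance of order $(\log n)/n$ (Theorem 3).

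A single statistic thus gives a rate-optimal unbiased estimator in three models.

| Model | Average the statistic over | Optimal worst-case variance |
|---|---|---|
| i.i.d. | all rearrangements (this is Good–Turing) | $1/n$ |
| Markov | rearrangements with the same first token and transition counts | $T/n$ |
| Hidden Markov | the observed order only | $(T/n)\log(n/T)$ |

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the upper bounds, and Section 5 lists open questions. Appendix A proves two lemmas and the lower bound.

### 1.2 Notation

Intervals are sets of integers, and $[n]=\{1,\dots,n\}$. For an index set $P$, we write $X_P$ for the subsequence and $\mathbf X_P$ for its set of values. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For a random variable, $\|V\|_2=(\mathbb EV^2)^{1/2}$.

## 2 Background and problem formulation

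### 2.1 Surprise and return times

Let $(X_t)_{t\in\mathbb Z}$ be stationary on a finite alphabet $\mathcal X$, and let $n\ge2$. We call an estimator $\widetilde S(X^n)$ *unbiased* over a class of processes if $\mathbb E\widetilde S=S_{n-1}$ throughout the class. The index $n-1$ is forced: for i.i.d. data on three or more symbols, $S_n$ is a polynomial of degree $n+1$ in the symbol probabilities, so it has no unbiased estimator. Our error bounds will also cover $S_n$, the estimand of NMP.

Define the return time $\rho_t=\inf\{j\ge1:X_{t+j}=X_t\}$, and set
$$u_j(x)=\mathbb P(x\notin\mathbf X_{[j]})-\mathbb P(x\notin\mathbf X_{[j+1]}).$$
By stationarity,
$$u_j(x)=\mathbb P(X_0=x,\ x\notin\mathbf X_{[1,j]})=\mathbb P(X_0=x,\ x\notin\mathbf X_{[-j,-1]}).$$
Hence $u_j(x)$ is nonincreasing in $j$ and unchanged by time reversal. Moreover,
$$\sum_{i=0}^{j-1}u_i(x)=\mathbb P(x\in\mathbf X_{[j]}),\qquad u_j(x)\le\frac1{j+1},\qquad \sum_xu_j(x)=S_j=\mathbb P(\rho_0>j).\tag{1}$$
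These facts are classical. See Denning and Schwartz (1972) for the last identity and Skorski (2026, Lemma 1) for the inequality.

### 2.2 Assumptions on the stochastic process

For an integer $T\ge1$, let $\mathcal M(T)$ be the class of stationary finite-state Markov chains with $\max_z\mathrm{TV}(P^T(z,\cdot),\pi)\le1/4$. Here $P$ is the kernel and $\pi$ the stationary law. Let $\mathcal H(T)$ consist of all processes $X_t=\chi(Z_t)$ with $Z\in\mathcal M(T)$. This includes hidden Markov models with random emissions.

Put $\delta(t)=2^{-\lfloor t/T\rfloor}$. Given the past of $Z$ up to time $s$, the law of its future from time $s+t$ is within $\delta(t)$ of the stationary law in total variation (Levin and Peres, 2017, Chapter 4). We use two consequences.

First, we may *decouple* two stretches at distance $t$, meaning that we replace them by independent copies. This changes the mean of a $[0,M]$-valued function by at most $M\delta(t)$.

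Second, suppose $\eta_b\in[0,M]$ depends only on the $b$-th of a run of consecutive blocks of length $T$. Then $\operatorname{Cov}(\eta_b,\eta_{b+j})\le 2^{1-j}M\,\mathbb E\eta_b$ for $j\ge1$, so
$$\operatorname{Var}\Big(\sum_b\eta_b\Big)\le5M\sum_b\mathbb E\eta_b.\tag{2}$$

## 3 Methodology and main results

### 3.1 Failure of windows to remove the bias

Fast mixing does not make unbiasedness easier. For any kernel $P$ with stationary law $\pi$, consider
$$P_\lambda=\lambda P+(1-\lambda)\mathbf 1\pi^\top.\tag{3}$$
This chain lies in $\mathcal M(1)$ for $0\le\lambda\le1/4$, and the bias of any estimator is a polynomial in $\lambda$. So unbiasedness over $\mathcal M(1)$ implies unbiasedness for every stationary chain. Likewise, unbiasedness over $\mathcal H(1)$ extends to every function of a stationary chain.

The estimator of NMP with window $\tau=1$ is Good–Turing. By Example 2 and (3), it is biased somewhere in $\mathcal M(1)$. For $\tau\ge2$ it is at least Good–Turing and sometimes larger, so it is biased even for i.i.d. data.

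The same argument shows why our question belongs to the next-token setting. For $P=I$, the expected stationary missing mass is $1-\sum_x\pi_x^2$, whereas the mean of any estimator is linear in $\pi$. That quantity therefore has no unbiased estimator over $\mathcal M(1)$.

### 3.2 The return-time estimator and its shuffled version

Let $G_j=\#\{t\in[n-j]:\rho_t=j\}$, which is a function of $X^n$. Define
$$\widehat S_{\rm ret}=1-\sum_{j=1}^{n-1}\frac{G_j}{n-j}.\tag{4}$$
A return of length $j$ can be observed at $n-j$ positions, so the weights are an edge correction in the manner of Horvitz and Thompson (1952).

The *type* of a sequence consists of its first symbol and the number of transitions $x\to y$ for each pair $(x,y)$. Let $\mathcal C(X^n)$ be the set of sequences with the same type as $X^n$. Define
$$\widehat S_{\rm shuf}=\frac1{|\mathcal C(X^n)|}\sum_{\omega\in\mathcal C(X^n)}\widehat S_{\rm ret}(\omega).\tag{5}$$
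Under any Markov chain, the sample is uniform on $\mathcal C(X^n)$ given its type (Whittle, 1955; Diaconis and Freedman, 1980). Thus (5) is the Rao–Blackwellization of (4).

Averaging (4) over all $n!$ rearrangements gives Good–Turing exactly. Indeed, in a uniformly permuted sample, $G_j/(n-j)$ has mean $\mathbb P(\rho_1=j)$. The average of (4) is therefore the probability that the first token does not recur.

### 3.3 Upper bounds

**Theorem 1.** *The estimator $\widehat S_{\rm ret}$ is unbiased for every stationary process, and its variance is at most $4$. For every process in $\mathcal H(T)$,*
$$\operatorname{Var}(\widehat S_{\rm ret})\le\mathbb E(\widehat S_{\rm ret}-S_n)^2\lesssim\frac Tn\log\Big(2+\frac nT\Big).$$

**Theorem 2.** *The estimator $\widehat S_{\rm shuf}$ is unbiased for every stationary Markov chain. For every chain in $\mathcal M(T)$,*
$$\operatorname{Var}(\widehat S_{\rm shuf})\le\mathbb E(\widehat S_{\rm shuf}-S_n)^2\lesssim\frac Tn.$$

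Both theorems are proved in Section 4. The rate in Theorem 2 is optimal even among biased estimators. For $T\ge2$ and $n\ge2T$, NMP (Proposition 1) show that every estimator of $S_n$ has worst-case mean squared error at least $T/(1024n)$ over $\mathcal M(T)$.

The sum in (5) need not be computed. One can sample uniformly from $\mathcal C(X^n)$ in expected polynomial time (Kandel et al., 1996). The average of $\widehat S_{\rm ret}$ over $R$ independent shuffles is still exactly unbiased, with variance at most $\operatorname{Var}(\widehat S_{\rm shuf})+\operatorname{Var}(\widehat S_{\rm ret})/R$. Hence $\lceil\log n\rceil$ shuffles give the rate $T/n$.

Both estimators can be negative. Truncating at zero preserves the error bounds but not unbiasedness.

### 3.4 A matching lower bound

**Theorem 3.** *Let $n\ge4T$. There is a chain in $\mathcal M(T)$ under which every estimator $\widetilde S$ that is unbiased over $\mathcal H(1)$ satisfies*
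$$\operatorname{Var}(\widetilde S)\gtrsim\frac Tn\log\frac nT.$$
*For $T=1$ the chain is i.i.d., and it suffices that $\widetilde S$ be unbiased for the hidden Markov models in $\mathcal H(1)$ with two hidden states and arbitrary emissions.*

The proof is in Appendix A.3. Theorem 1 of NMP, applied to the hidden chain, gives a biased estimator with error $O(T/n)$ over $\mathcal H(T)$. The logarithm is therefore due to unbiasedness alone.

## 4 Proof of Theorems 1 and 2

Since $\mathbb EG_j=(n-j)\mathbb P(\rho_0=j)$, Eq. (1) gives $\mathbb E\widehat S_{\rm ret}=\mathbb P(\rho_0>n-1)=S_{n-1}$. For Markov chains, $\widehat S_{\rm shuf}$ is a conditional expectation of $\widehat S_{\rm ret}$ and has the same mean.

For the variance, the main term comes from symbols seen near both ends of the sample and nowhere in between. Each dyadic distance from the ends contributes up to order $T/n$. We will show that shuffling makes these contributions summable.

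### 4.1 Preliminaries

For any stationary process and any $\mathcal J\subseteq[n-1]$, we claim that
$$V:=\sum_{j\in\mathcal J}\frac{G_j}{n-j}\quad\text{satisfies}\quad\|V\|_2\le2\,\mathbb P(\rho_0\in\mathcal J)^{1/2}.\tag{6}$$
Let $V^{(t)}$ be the same statistic computed from $X_{[1-t,n-t]}$, and let $V^*=\sup_{k\ge1}k^{-1}\sum_{t=1}^kV^{(t)}$. By stationarity,
$$\mathbb EV^2=\sum_{j\in\mathcal J}\mathbb E\Big[\mathbb I\{\rho_0=j\}\frac1{n-j}\sum_{t=1}^{n-j}V^{(t)}\Big]\le\mathbb E\big[\mathbb I\{\rho_0\in\mathcal J\}V^*\big].$$
The dominated ergodic theorem gives $\|V^*\|_2\le2\|V\|_2$ (Krengel, 1985, §1.6), and Cauchy–Schwarz yields (6).

In particular, $\operatorname{Var}(\widehat S_{\rm ret})\le4$. We may therefore assume that $N:=n/T$ exceeds a large universal constant. Set
$$r=\lfloor n/12\rfloor,\qquad c_x=u_r(x),\qquad\mu=n\sum_xc_x^2.$$
By (1), we have $c_x\le12/n$, $\sum_xc_x\le1$ and $\mu\le12$. Choose an integer $g\in[N^{1/4}T,N^{1/4}T+2]$ such that $m=(n-g)/2$ is an integer. Then $m\ge5r$, and both $\delta(g)$ and $\delta(r/2)$ are $O(N^{-3})$.

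The next two lemmas are proved in Appendix A. The first is Skorski's (2026, Theorem 2) coupling argument for the missing mass, written for a general statistic. Its bounded-differences consequence is due to Paulin (2015).

**Lemma 1.** *Let $X\in\mathcal H(T)$, and let $H$ be a function of $X_{[q]}$. For each interval $W\subset\mathbb Z$, let $H_W$ be a function of $X_{[q]\setminus W}$, with $H_W=H$ if $W$ misses $[q]$. Then*
$$\operatorname{Var}(H)\lesssim\frac1T\sum_{k\ge1}\Big(\frac34\Big)^k\sum_{|W|=kT}\mathbb E(H-H_W)^2.$$
*In particular, if changing one coordinate changes $H$ by at most $b$, then $\operatorname{Var}(H)\lesssim b^2Tq$.*

**Lemma 2.** *Let $Y$ be a process in $\mathcal H(T)$ or its time reversal. Let $L_x$ be the last position of $x$ in $Y_{[m]}$, with $L_x=\infty$ if there is none. Let $\phi_x\ge0$ be functions vanishing outside $[r]$, and put $M=\sum_{i\le r}\max_x\phi_x(i)$. Then*
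$$\operatorname{Var}\Big(\sum_x\phi_x(L_x)\Big)\lesssim T\sum_xc_x\sum_{i\le r}\phi_x(i)^2+M^2N^{-3}.$$

### 4.2 Reduction to a bilinear form

Write $1-\widehat S_{\rm ret}=F_1+F_2+F_3$, where the three parts collect the lags with $n-j>r$, with $T<n-j\le r$, and with $n-j\le T$.

**Bounding $F_1$.** Changing one token destroys at most three pairs of consecutive occurrences and creates at most three. It therefore changes $F_1$ by at most $3/r$. Lemma 1 gives $\operatorname{Var}(F_1)\lesssim1/N$.

**Bounding $F_3$.** If $n-T\le\rho_0\le n$, then some $j\in[n-T,n]$ has $X_j=X_0\notin\mathbf X_{[j-r,j)}$. Decoupling $X_0$ from these tokens gives
$$\mathbb P(n-T\le\rho_0\le n)\le(T+1)\max_xc_x+\delta(r)\lesssim1/N.$$
By (6), $\operatorname{Var}(F_3)\lesssim1/N$. Also $S_{n-1}-S_n=\mathbb P(\rho_0=n)\lesssim1/N$, so it suffices to prove the variance bounds in both theorems.

**Removing the middle of the sample.** Let $I_x$ be the last position of $x$ in $(X_1,\dots,X_m)$. Let $J_x$ be its last position in the reversed sequence $(X_n,\dots,X_{n-m+1})$. Set either to $\infty$ if $x$ is absent. A return from position $i$ to position $n+1-j$ has weight $1/(i+j-1)$ in (4). Accordingly, define
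$$w_{ij}=\frac{\mathbb I\{T<i+j-1\le r\}}{i+j-1},\qquad F=\sum_xw_{I_xJ_x}.$$
Then $F_2$ is the same sum restricted to $x\notin\mathbf X_{(m,n-m]}$.

Define $I'_x,J'_x$ in the same way with $2r$ in place of $m$. Since $w_{I_xJ_x}\le w_{I'_xJ'_x}$,
$$0\le F-F_2\le\sum_{s=m+1}^{n-m}w_{I'_{X_s}J'_{X_s}}.$$
For $i,j\le r$, both $\mathbb P(I'_x=i)$ and $\mathbb P(J'_x=j)$ are at most $c_x$. Also $w_{ij}\le1/T$ and $\sum_{i,j}w_{ij}^2\le\log N$. Decouple the first $2r$ tokens, the token $X_s$, and the last $2r$ tokens. Each summand then has second moment at most
$$144n^{-2}\log N+2T^{-2}\delta(r)\lesssim n^{-2}\log N.$$
Hence $\|F-F_2\|_2^2\lesssim g^2n^{-2}\log N\lesssim1/N$.

**Treating both estimators together.** For Theorem 1, let $\mathcal G=\sigma(X_{[m]})$. For Theorem 2, let $\mathcal G$ be generated by the type of $X_{[m]}$. Put
$$\phi_x(j)=\sum_iw_{ij}\,\mathbb P(I_x=i\mid\mathcal G),\qquad\bar F=\sum_x\phi_x(J_x).$$
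In the first case, $\bar F=F$. In the second, the type determines $X_m$, so the Markov property gives $\bar F=\mathbb E[F\mid\mathcal G,X_{[m,n]}]$. This conditioning determines the type of $X^n$. Conditional expectation does not increase variance, so in both cases the estimator $\widehat S$ satisfies
$$\operatorname{Var}(\widehat S)\lesssim1/N+\operatorname{Var}(\bar F).$$

### 4.3 Bounding the variance of $\bar F$

We have $\phi_x(j)\le1/\max\{j,T\}$, and the finite values of $J_x$ are distinct. Hence $0\le\bar F\le1+\log N$. Decoupling $X_{[m]}$ from $X_{(n-m,n]}$ changes $\operatorname{Var}(\bar F)$ by $O(\delta(g)\log^2N)$, so we now take these two pieces to be independent.

The conditional mean of $\bar F$ given $X_{[m]}$ is $\mathbb E[\sum_x\psi_x(I_x)\mid\mathcal G]$, where $\psi_x$ vanishes outside $[r]$ and
$$\psi_x(i)=\sum_jw_{ij}\mathbb P(J_x=j)\le\frac{12}n\Big(1+\log\frac ri\Big)\quad\text{for }i\le r.$$
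Thus $\sum_i\psi_x(i)^2\lesssim1/n$ and $\sum_i\max_x\psi_x(i)\lesssim1$. By Lemma 2, the conditional mean has variance $O(1/N)$. Applying Lemma 2 to the reversed second piece bounds the conditional variance, and we obtain
$$\operatorname{Var}(\bar F)\lesssim\frac1N+T\sum_xc_x\,\mathbb E\sum_j\phi_x(j)^2.$$

Let $d_l=2^lT$, $D_0=[T]$, and $D_l=(d_l/2,d_l]$ for $l\ge1$. We use all levels up to the first one with $d_l\ge r$; there are $O(\log N)$ of them. Put
$$p_{x,l}=\mathbb P(I_x\in D_l\mid\mathcal G).$$
For $i,i'\in D_l$, we have $w_{ij}\le2/(i'+j-1)$. For $l=0$ this uses the constraint $i+j-1>T$. Therefore
$$\phi_x(j)\le2\sum_l\sum_{i'\in D_l}\frac{p_{x,l}/|D_l|}{i'+j-1}.$$
The Hilbert matrix $(1/(i+j-1))_{i,j\ge1}$ has operator norm $\pi$ (Hardy et al., 1952, Chapter IX). Hence $\sum_j\phi_x(j)^2\lesssim\sum_lp_{x,l}^2/d_l$, and
$$\operatorname{Var}(\widehat S)\lesssim\frac Tn\Big(1+\sum_lV_l\Big),\qquad V_l:=\frac n{d_l}\sum_xc_x\,\mathbb Ep_{x,l}^2.\tag{7}$$
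For $i\le2r$, we have $\mathbb P(I_x=i)=u_{m-i}(x)\le c_x$. Thus $\mathbb Ep_{x,l}^2\le\mathbb Ep_{x,l}\le d_lc_x$, which gives
$$V_l\le\mu\le12.\tag{8}$$
Together, (7) and (8) prove Theorem 1. ∎

### 4.4 The effect of shuffling

The following lemma says that the type reveals little about which symbols were last seen at a given scale.

**Lemma 3.** *In the setting of Theorem 2, suppose that $\mu\ge1/\log N$, $l\ge1$ and $d:=d_l\le r/4$. Then*
$$\sum_x\mathbb Ep_{x,l}^2\lesssim\mu^{-10}\big(T+d^2/n\big).$$

The proof is a switching argument in the style of McKay (1981), using the block exchanges of Diaconis and Freedman (1980).

**Step 1: Symbols at which to cut.** Let $\mathcal A=\{a:c_a\ge\mu/(2n)\}$. The other symbols contribute at most $\mu/(2n)$ to $\sum_xc_x^2=\mu/n$. Since $c_a\le12/n$, it follows that $|\mathcal A|\gtrsim\mu n$. We claim that every $a\in\mathcal A$ satisfies
$$\mathbb P(a\in\mathbf X_{[\ell]})\ge\frac{\mu\ell}{2n}\ \text{ for }\ell\le r,\qquad h_a:=\mathbb P(a\in\mathbf X_{[T]})\lesssim\frac T{\mu n}.\tag{9}$$
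The first bound follows from (1). For the second, let $k=\lfloor r/(2T)\rfloor$ and count how many of the first $k$ blocks of length $T$ contain $a$. By (2) and Chebyshev's inequality,
$$\frac5{kh_a}\ge\mathbb P(a\notin\mathbf X_{[kT]})\ge\sum_{j=kT}^ru_j(a)\ge\frac{rc_a}2\gtrsim\mu.$$

**Step 2: Many cuts are available.** Let $U$ be the set of $a\in\mathcal A$ with the following two properties:

1. $a\in\mathbf X_{(r,2r]}$;
2. some $t''\in(4r,5r]$ has $X_{t''}=a\notin\mathbf X_{[t''-r,t'')}$.

At most one $t''$ can qualify, so the second event has probability $rc_a$. The first has probability at least $rc_a$. Decoupling them gives $\mathbb P(a\in U)\ge(rc_a)^2-\delta(r)\gtrsim\mu^2$, where we used $\mu\ge1/\log N$. Thus $\mathbb E|U|\gtrsim\mu^3n$.

One token affects the membership of at most two symbols, so $\operatorname{Var}|U|\lesssim Tn$ by Lemma 1. Hence $|U|\ge\mathbb E|U|/2$ except with probability $O(\mu^{-6}/N)$.

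Now let $A=|U\cap\mathbf X_{[d/2]}|$. Decouple $X_{[d/2]}$ from $U$ at cost $\delta(r/2)$, and condition on a set $U$ of the size just obtained. By (9), the conditional mean of $A$ is at least of order $\mu^4d$. By Lemma 1, its conditional variance is $O(Td)$. So for some deterministic $A_0\asymp\mu^4d$,
$$\mathbb P(A<A_0)\lesssim\mu^{-8}T/d.\tag{10}$$

**Step 3: Switching.** For $2r<s\le m$, define
$$B_s=|\mathcal A\cap\mathbf X_{[d]}\cap\mathbf X_{[s-d,s)}|,$$
and set $B_s=0$ for all other $s$. We claim that for every symbol $x$,
$$A_0\,\mathbb P(I_x\in D_l,\ A\ge A_0\mid\mathcal G)\le\mathbb E[B_{I_x}\mid\mathcal G].\tag{11}$$

Take a sequence $\omega\in\mathcal X^m$ with $i:=I_x(\omega)\in(d/2,d]$, and a symbol $a$ counted by $A(\omega)$. Let $t$ be the first position of $a$, let $t'$ be its first position after $i$, and let $t''$ be as in Step 2. Then $t<i<t'\le2r$ and $t''>4r$. Define
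$$\omega'=\omega_{[1,t)}\ \omega_{[t',t'')}\ \omega_{[t,t')}\ \omega_{[t'',m]}.$$
Both exchanged segments start with $a$ and are followed by $a$. Hence $\omega'$ has the same type as $\omega$. The last position of $x$ in $\omega'$ is $s=i+t''-t'>2r$.

The three cuts can be recovered from $(\omega',a)$:

- $t$ is the first position of $a$ in $\omega'$.
- $t''$ is the first position of $a$ after $s$.
- $t+t''-t'$ is the first position of $a$ in $[s-d,s)$. It lies in this interval because $0<i-t<d$. The $r$ tokens before it are $\omega_{[t''-r,t'')}$, which avoid $a$.

So $(\omega,a)\mapsto(\omega',a)$ is injective, and $a$ is counted by $B_s(\omega')$. All sequences of a given type are equally likely, so counting pairs within a type proves (11).

**Step 4: Few switchings lead to the same sequence.** Fix $2r<s\le m$. Decouple $X_{[d]}$ from $X_{[s-d,s)}$ and condition on $X_{[d]}$. Split $[s-d,s)$ into $d/T$ blocks of length $T$. Let $\eta_b\le T$ be the number of symbols of $\mathcal A\cap\mathbf X_{[d]}$ that occur in block $b$.

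Then $B_s\le\sum_b\eta_b$, and (9) gives $\sum_b\mathbb E\eta_b\lesssim d^2/(\mu n)$. By (2), and including the cost of decoupling,
$$\mathbb EB_s^2\lesssim\frac{d^4}{\mu^2n^2}+\frac{Td^2}{\mu n}+d^2\delta(r).$$

Finally, split $p_{x,l}$ according to whether $A\ge A_0$. Distinct symbols that occur have distinct last positions. Hence (11) and Jensen's inequality give
$$\sum_x\mathbb Ep_{x,l}^2\le\frac2{A_0^2}\sum_s\mathbb EB_s^2+2d\,\mathbb P(A<A_0)\lesssim\mu^{-10}\Big(T+\frac{d^2}n\Big).$$
The last step uses (10), $n\delta(r)\lesssim T$ and $\mu\le12$. This proves Lemma 3. ∎

**Completing the proof of Theorem 2.** If $\mu<1/\log N$, then (8) already gives $\sum_lV_l\lesssim1$. Otherwise Lemma 3 applies to all but at most four levels, and gives $V_l\lesssim\mu^{-10}(T/d_l+d_l/n)$. Take the geometric mean of this bound and (8), with weights $1/11$ and $10/11$. The powers of $\mu$ cancel, leaving
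$$V_l\lesssim(T/d_l+d_l/n)^{1/11}.$$
These bounds sum to $O(1)$ over dyadic $d_l\in[T,n]$, and (8) covers the remaining levels. Substituting into (7) proves the theorem. ∎

## 5 Discussion

The exact unbiasedness of Good–Turing survives Markov dependence at no cost in rate, and survives hidden Markov dependence at a sharp logarithmic cost. The difference comes from symmetry. The symbols that make (4) noisy also recur often enough to let a Markov trajectory be cut and reassembled.

Two questions remain. First, any bounded next-token functional $\mathbb Ef(X_n;X_{[n-1]})$ has the estimator
$$\frac1n\sum_{t=1}^nf(X_t;\emptyset)+\sum_{j=1}^{n-1}\frac1{n-j}\sum_{t=j+1}^n\Big[f(X_t;X_{[t-j,t)})-f(X_t;X_{[t-j+1,t)})\Big].$$
By telescoping, it is unbiased under stationarity, and it reduces to (4) for surprise. We have not bounded its variance for the other functionals of NMP. Second, we do not know whether second-order Markov chains incur the logarithm. Switching would then require repeated pairs of symbols, which can be scarce.

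## Appendix A: Proofs

### A.1 Proof of Lemma 1

Partition $\mathbb Z$ into blocks of length $T$. Reveal the hidden chain $Z$ on the blocks that meet $[q]$, one at a time. Let $\Delta_b$ be the resulting martingale differences of $H$, so that $\operatorname{Var}(H)=\sum_b\mathbb E\Delta_b^2$.

Fix $b$. Construct a copy $Z'$ that agrees with $Z$ before block $b$ and is conditionally independent of it on block $b$. On each later block, couple the two final states maximally and fill in the interiors by Markov bridges. Once the final states agree, run the chains together. Each attempt succeeds with conditional probability at least $1/2$.

Let $W_k$ be the union of the $k$ blocks starting at $b$, and let $\mathcal F$ record both copies through block $b$. The copies agree outside $W_K$ for a random $K\ge1$ with $\mathbb P(K>k\mid\mathcal F)\le2^{1-k}$. Therefore $|H-H'|\le\Xi_K$, where
$$\Xi_k=|H-H_{W_k}|+|H'-H'_{W_k}|$$
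and primes denote evaluation on the copy. Given the blocks before $b$, the variables $\mathbb E[H\mid\mathcal F]$ and $\mathbb E[H'\mid\mathcal F]$ are i.i.d. By Cauchy–Schwarz,
$$2\mathbb E\Delta_b^2=\mathbb E\big(\mathbb E[H-H'\mid\mathcal F]\big)^2\le\mathbb E\Big[\mathbb E\big[(\tfrac43)^K\mid\mathcal F\big]\sum_k(\tfrac34)^k\,\mathbb E[\Xi_k^2\mid\mathcal F]\Big]\lesssim\sum_k(\tfrac34)^k\,\mathbb E(H-H_{W_k})^2.$$
Sum over $b$ and average over the $T$ offsets of the partition to get the first claim.

For the second, obtain $H_W$ by writing a fixed symbol throughout $W$, and use $\sum_{|W|=\ell}|W\cap[q]|^2\le\ell^2q$. ∎

### A.2 Proof of Lemma 2

Let $L_x^W$ be the last position of $x$ in $[m]\setminus W$. We apply Lemma 1 to
$$H=\sum_x\phi_x(L_x),\qquad H_W=\sum_x\phi_x(L_x^W).$$
That lemma applies in either direction of time, since reversal maps intervals to intervals. Both $H$ and $H_W$ lie in $[0,M]$. Hence windows longer than $r$ contribute at most a constant times
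$$\frac{M^2}T\sum_{k>r/T}(\tfrac34)^k(m+kT)\lesssim M^2N^{-3}.$$

Now let $|W|=\ell\le r$. Only symbols with $L_x\in W$ contribute to $H-H_W$, and there are at most $\ell$ of them. Thus
$$(H-H_W)^2\le\ell\sum_x\mathbb I\{L_x\in W\}\big(\phi_x(L_x)^2+\phi_x(L_x^W)^2\big).$$
Fix $i\le r$. Summing over intervals of length $\ell$, we have $\sum_W\mathbb P(L_x=i,\ i\in W)=\ell u_{m-i}(x)\le\ell c_x$. We claim that also
$$\sum_W\mathbb P(L_x\in W,\ L_x^W=i)\le2\ell c_x.\tag{12}$$
On the event in (12), $W$ lies to the right of $i$. There are two cases.

**Case 1: $\min W>i+r$.** Then $Y_i=x$ and $x\notin\mathbf Y_{(i,i+r]}$, an event of probability $c_x$. At most $\ell$ windows contain $L_x$, so this case contributes at most $\ell c_x$.

**Case 2: $\min W\le i+r$.** Write $L_x=s$ and $\min W=s-a$, with $0\le a<\ell$. Since $s\le3r$, we have $s+r\le m$. Shift time by $s$. The event is then contained in
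$$\{Y_0=x,\ x\notin\mathbf Y_{[1,r]},\ \text{the last visit to }x\text{ before time }-a\text{ is at time }i-s\}.$$
For fixed $a$, these events are disjoint as $s$ varies, so their probabilities sum to at most $c_x$. Summing over $a$ gives $\ell c_x$, which proves (12).

We conclude that $\sum_{|W|=\ell}\mathbb E(H-H_W)^2\le3\ell^2\sum_xc_x\sum_i\phi_x(i)^2$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

We use the covariance method for unbiased estimation (Barankin, 1949). We construct a centered variable $\Gamma$ that has the same covariance with every unbiased estimator, and then apply Cauchy–Schwarz. Write $\nu=\mathbb I\{X_n\notin\mathbf X_{[n-1]}\}$ and $\Delta=\widetilde S-\nu$.

**Step 1: The form of an unbiased estimator.** A periodic sequence with a uniform start is a function of a stationary chain. By (3), $\Delta$ has mean zero under every such process.

Equivalently, $\Delta$ sums to zero along every closed walk in the de Bruijn graph, whose vertices are $\mathcal X^{n-1}$ and whose edges are $\mathcal X^n$. This graph is strongly connected, so the sum of $\Delta$ along a walk depends only on its endpoints. Hence, for some function $h$,
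$$\Delta=h(X_{[1,n-1]})-h(X_{[2,n]}).\tag{13}$$

**Step 2: The chain.** Let $q=1$ if $T=1$, and $q=1-4^{-1/T}$ otherwise. Then $3/4\le qT\le2$, and $(1-q)^a\ge1/4$ for $0\le a<T$. Put $k=\lceil1200\,qn\rceil$.

Let i.i.d. Bernoulli$(q)$ variables $(\epsilon_t)$ mark the starts of *runs*. Give each run an independent uniform label in $[k]$. Let $Y_t$ be the label at time $t$, and let $\alpha_t\ge0$ be the time elapsed since the run began. Set
$$X_t=(Y_t,\min\{\alpha_t,T\}).$$
This is a variant of the labelled-block chain in NMP's lower bound. Two copies driven by the same marks and labels agree from the first mark onward. Since $(1-q)^T\le1/4$, the chain lies in $\mathcal M(T)$.

**Step 3: The test variable.** Let $v(j)=1/(n-j)$ for $n/2\le j\le n-T$, and $v(j)=0$ otherwise. Then
$$\Lambda:=\sum_jv(j)\ge\log\frac n{2T}\ge\frac12\log\frac nT>\frac12.$$
Let $\mathcal R$ be the set of pairs $s<t$ of starting points of runs that meet $[n]$. Define
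$$\Gamma=\sum_{(s,t)\in\mathcal R}v(t-s)\,e_{st},\qquad e_{st}=\mathbb I\{Y_s=Y_t\}-\frac1k.$$
For any function $H$ of $X^n$,
$$\mathbb E[H\Gamma]=\sum_{s<t}v(t-s)\,\mathbb E[H\epsilon_s\epsilon_te_{st}],$$
where the sum ranges over all integers. Indeed, if either run misses $[n]$, averaging over its label makes the term vanish. The series converges absolutely because $|\mathcal R|\le n^2$. It is unchanged when $H$ is shifted in time. Thus (13) gives
$$\mathbb E[\widetilde S\,\Gamma]=\mathbb E[\nu\Gamma].\tag{14}$$

For $j\le n-T$, the expected number of pairs in $\mathcal R$ at distance $j$ is at most
$$q^2(n-j)+q\le3q^2(n-j).\tag{15}$$
The term $q$ accounts for the single run that may start before time $1$. Given the marks, the $e_{st}$ are centered and pairwise orthogonal, with variance at most $1/k$. Therefore $\mathbb E\Gamma=0$ and $\mathbb E\Gamma^2\le3q^2\Lambda/k$.

**Step 4: Its covariance with $\nu$.** Condition on the marks. If $\alpha_n>T$, then $\nu=0$. Otherwise, call an earlier run a *rival* if it contains some $t\in[n-1]$ with $\min\{\alpha_t,T\}=\alpha_n$. Then $\nu=1$ exactly when no rival has label $Y_n$. With $M$ rivals, this has probability $Q=(1-1/k)^M$. Consequently,
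$$\mathbb E[\nu e_{st}\mid\epsilon]=\begin{cases}-Q/k&\text{for a rival paired with the last run},\\ Q/(k(k-1))&\text{for two rivals},\\0&\text{otherwise.}\end{cases}$$
By (15), the positive terms contribute at most
$$\frac{3q^2n}{k(k-1)}\le\frac q{200k}\le\frac{q\Lambda}{100k}$$
to $\mathbb E[\nu\Gamma]$.

For the negative terms, fix $0\le a<T$ and $j$ with $v(j)>0$. Put $t=n-a$ and $s=t-j\ge1$. Consider the event that $s$ and $t$ are marked and $(s,s+a]\cup(t,n]$ is unmarked. It has probability $q^2(1-q)^{2a}\ge q^2/16$. On this event, $s$ starts a rival and $t$ starts the last run.

Given this event, $M$ has mean at most $2+qn\le k/2$, so $Q\ge1-M/k$ has mean at least $1/2$. Summing over $a$ and $j$, the negative terms have total magnitude at least $Tq^2\Lambda/(32k)\ge q\Lambda/(50k)$. Hence $|\mathbb E[\nu\Gamma]|\ge q\Lambda/(100k)$. By (14) and Cauchy–Schwarz,
$$\operatorname{Var}(\widetilde S)\ge\frac{(\mathbb E[\nu\Gamma])^2}{\mathbb E\Gamma^2}\ge\frac{\Lambda}{3\cdot10^4\,k}\gtrsim\frac Tn\log\frac nT.$$

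**Step 5: Two hidden states.** For $T=1$, the chain above is i.i.d. uniform on $[k]$. We need only derive (14) from the weaker hypothesis.

Let $\sigma_t\in\{\pm1\}$ be the symmetric stationary chain with $\mathbb E\sigma_s\sigma_t=\lambda^{|t-s|}$. Let it emit $x$ with probability $(1+\eta\sigma_t\varphi(x))/k$, where $\sum_x\varphi(x)=0$. The bias of $\widetilde S$ is a polynomial in $(\eta,\lambda)$ that vanishes for all small positive values. Its coefficient of $\eta^2\lambda^j$ is therefore zero, which says that under the uniform i.i.d. law,
$$\mathbb E\Big[\Delta\sum_{t=1}^{n-j}\varphi(X_t)\varphi(X_{t+j})\Big]=0.$$
Sum over a Euclidean orthonormal basis of such $\varphi$, for which $\sum_\varphi\varphi(x)\varphi(y)=\mathbb I\{x=y\}-1/k$. Multiplying by $v(j)$ and summing over $j$ gives $\mathbb E[\Delta\Gamma]=0$, which is (14). ∎
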